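# Minimax Policy Regret Against Posterior-Lipschitz Adversaries at Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning in an unknown partially observable Markov game (POMG) against an adversary about which only two things are known. It remembers the learner's last $m$ policies, and its response is Lipschitz in its posterior prediction of the learner's next action. When the emission probabilities are bounded below, we prove that the minimax policy regret over $T\ge m$ episodes is
$$T^{o(1)}\Big(T^{\frac{|A|+1}{|A|+2}}+m^{\frac1{|A|}}\,T^{1-\frac1{|A|}}\Big),$$
where $A$ is the learner's action set. This holds for every fixed horizon $H\ge2$, once the other spaces exceed an absolute size. No revealing condition or parametric response model is needed. The main tool is a finite-difference identity for noncommuting maps, derived from the Noetherian property of nilpotent group rings. For arbitrary emissions we prove the upper bound with $|A|+1$ in place of $|A|$.

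## 1 Introduction

An opponent with private observations tries to predict what the learner will do, and acts on that prediction. A change in the learner's policy therefore changes the environment in which the policy is evaluated. Policy regret (Arora et al., 2012) accounts for this by scoring each policy against the response it would provoke.

Arora (2026) models such opponents in POMGs by a *posterior-Lipschitz* condition and proves $\tilde O(\sqrt T)$ policy regret. That rate relies on revealing observations and on a model class with small Eluder dimension and covering numbers. For the class of all posterior-Lipschitz responses, the confidence radius is at least of order $T$ and the bound is trivial. We ask what the posterior-Lipschitz condition provides by itself.

**The Challenge of Dimension.** Treating the policy space as a Lipschitz bandit gives regret $\tilde O(T^{(D+1)/(D+2)})$ for fixed $m$ (Kleinberg et al., 2008). Here $D$ is the dimension of that space, which is exponential in $H$. Each individual response depends on only $|A|-1$ numbers. However, those numbers are unknown functions of the policy, and the learner never sees which response was triggered.

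**From One Step to Many.** At the first step, predictions are linear in the policy. Sums of functions of linear forms can be analyzed by finite differences, because translations commute. At later steps, Bayes' rule makes the predictions nonlinear, and the value contains products of responses from different steps. The moves that preserve different predictions no longer commute. We show that these effects leave the regret exponent unchanged.

### 1.1 Our Contributions

**A structural theorem.** One distribution over policies suffices to evaluate all policies in all worlds to accuracy $\epsilon$, using signed importance weights of size $\epsilon^{-(|A|-1)-o(1)}$ (Theorem 2.4).

**Upper bound at every horizon.** An algorithm whose exploration is fixed in advance attains the rate in the abstract (Theorem 3.1). With two actions the rate is $T^{o(1)}(T^{3/4}+\sqrt{mT})$, whatever the horizon.

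**Matching lower bound.** Both terms are necessary, even if the learner is shown the states and the adversary's actions (Theorem 4.1). A Lipschitz bandit on $\Delta(A)$ has exponent $|A|/(|A|+1)$, so the whole game costs exactly one more dimension. Memory affects the exponent only when $m$ exceeds $T^{2/(|A|+2)}$.

**Extensions.** We remove all conditions on the world at the price of one further dimension. We also show that confining the learner to a convex subclass of policies can push the exponent arbitrarily close to one.

**Paper Organization.** Section 2 gives the model and its structure. Sections 3 and 4 give the two bounds, and Section 5 the extensions. The appendices contain related work and all proofs.

## 2 Problem Setup and Structural Results

### 2.1 Games, Adversaries and Policy Regret

Fix finite sets $S,A,B,O_A,O_B$ with $|A|\ge2$, and a horizon $H$. A *world* $\theta$ specifies an initial state distribution, transitions $P_h(\cdot\mid s,a,b)$, emissions $E^A_h(\cdot\mid s)$ and $E^B_h(\cdot\mid s)$, and rewards $r_h:O_A\to[0,1]$. At each step the players receive observations that are independent given the state, and each acts on its own history. The learner sees only its own observations, actions and rewards. It may use any randomized history-dependent policy. For $\mu\ge0$, let $\Theta_\mu$ be the set of worlds whose emission probabilities are all at least $\mu$.

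Let $\eta=(o^B_1,b_1,\dots,o^B_h)$ be a decision history of the adversary. Its *prediction* $p_\eta(\pi)\in\Delta(A)$ is the conditional law of $a_h$ given $\eta$, when the learner plays $\pi$ and the adversary plays uniformly. This is the reference posterior-predictive policy of Arora (2026).

**Assumption 2.1 (Posterior-Lipschitz Adversary).** In episode $t$ the adversary plays $g(\cdot\mid\eta,\pi^{t-m+1},\dots,\pi^t)$ for a fixed rule $g$. With predictions computed in the true world,
$$\|g(\cdot\mid\eta,\pi^{1:m})-g(\cdot\mid\eta,\tilde\pi^{1:m})\|_1\le L\max_{i\le m}\|p_\eta(\pi^i)-p_\eta(\tilde\pi^i)\|_1\tag{1}$$
whenever these predictions are defined. For $t\le0$, $\pi^t$ always plays a fixed action $0\in A$.

Let $V(\pi)$ be the expected episode reward when the last $m$ policies all equal $\pi$. Let $v_t$ be the expected reward in episode $t$, given the policies played. Define
$$PR(T)=\sum_{t=1}^T\big(\max_\pi V(\pi)-v_t\big),\qquad \mathcal R_\mu(T,m)=\inf_{\text{learners}}\ \sup_{\theta\in\Theta_\mu,\ g}\mathbb E[PR(T)],$$
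where $g$ ranges over rules satisfying Assumption 2.1. The learner knows the five sets and $H,L,\mu,m,T$.

Throughout, $k=|A|-1$. Positive constants $c,C$ may depend on the set sizes, $H$, $L$, $\mu$ and a slack parameter $\delta>0$. They never depend on $T$, $m$, the accuracy $\epsilon$, or the instance.

Arora (2026) imposes (1) simultaneously in every world of the model class. Our upper bounds cover that case. We use only the true world because, over a full tabular class, the simultaneous version rules out adaptation altogether.

**Proposition 2.2 (Rigidity).** Let $|O_A|\ge2$ and $0<\mu<1/\max(|O_A|,|O_B|)$. If $g$ satisfies (1) in every world of $\Theta_\mu$, then $g$ does not depend on the learner's policies.

### 2.2 Values in Sequence Form

For a learner sequence $\sigma=(o_1,a_1,\dots,o_h,a_h)$, let $x(\sigma)$ be the product of the policy's action probabilities along $\sigma$. These *plans* form the polytope
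$$X=\Big\{x\ge0:\ x(\emptyset)=1,\ \sum_a x(\sigma oa)=x(\sigma)\ \text{ for all }o\text{ and all }\sigma\text{ of length}<H\Big\},$$
and each point of $X$ comes from a policy (von Stengel, 1996). Write $D=\dim X$.

For $\eta$ at step $h$ and $\sigma$ of length $h-1$, let $\alpha_\eta(\sigma o)$ be the probability of the observations in $\eta$ and $\sigma o$ when the listed actions are forced. In $\Theta_\mu$ it lies in $[\mu^{2H},1]$. Bayes' rule gives
$$p_\eta(x)(a)=\frac{y_{\eta,a}(x)}{y_\eta(x)},\qquad y_{\eta,a}(x)=\sum_{\sigma,o}\alpha_\eta(\sigma o)\,x(\sigma oa),\qquad y_\eta=\sum_a y_{\eta,a}.\tag{2}$$
Here $y_\eta(x)\in[\mu^H,1]$ is the probability of the observations in $\eta$ when the actions in $\eta$ are forced.

For a complete adversary history $\zeta$ with decision histories $\eta_h$ and actions $b_h$, put
$$\ell_\zeta(x)=\sum_{\sigma,o}\alpha_{\eta_H}(\sigma o)\,x(\sigma)\,r(\sigma o),$$
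where $r(\sigma o)$ is the total reward. Let $\mathcal F_\theta$ consist of all functions
$$f(x)=\sum_\zeta \ell_\zeta(x)\prod_{h=1}^H\phi_{\eta_h,b_h}\big(p_{\eta_h}(x)\big),\tag{3}$$
where each $\phi_{\eta,b}:\Delta(A)\to[0,1]$ is $L$-Lipschitz in $\ell_1$. A term with a vanishing denominator is zero. Set $\mathcal F=\bigcup_{\theta\in\Theta_\mu}\mathcal F_\theta$.

**Proposition 2.3 (Value Representation).** Let $\mu\ge0$. Under Assumption 2.1, $V\in\mathcal F_\theta$. The functions in $\mathcal F$ are bounded by $C$. With the $\phi$'s fixed, changing the plan and the world so that each of $x(\sigma)$, $\alpha_\eta(\sigma o)$ and $r_h(o)$ moves by at most $\epsilon$ changes (3) by at most $C\epsilon$.

### 2.3 Diffuse Evaluation Kernels

Averaging over an $\epsilon$-ball evaluates a Lipschitz function to accuracy $O(\epsilon)$, with weights of size $\epsilon^{-D}$. Our structural result replaces $D$ by $k+\delta$.

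**Theorem 2.4 (Diffuse Evaluation).** Let $\mu,\delta>0$. For every $\epsilon\le c$ there are a probability measure $\nu$ on $X$ and a set $\mathcal K$ of at most $\epsilon^{-C}$ functions on $X$ with the following properties. Every $K\in\mathcal K$ satisfies
$$\int|K|\,d\nu\le C,\qquad \|K\|_\infty\le C\epsilon^{-k-\delta},$$
and all $f,f'\in\mathcal F$ satisfy
$$\|f-f'\|_\infty\le\max_{K\in\mathcal K}\Big|\int K\,(f-f')\,d\nu\Big|+C\epsilon.\tag{4}$$

The functions $f$ and $f'$ may come from different worlds. The learner therefore never has to identify the world.

## 3 Algorithm and Upper Bound

Each new policy costs $m-1$ warm-up episodes, so we must limit the number of policies as well as the number of samples. The algorithm does this by repeatedly estimating the residual of its previous fit. Let $\mathcal F_\epsilon\subset\mathcal F$ be a finite $\epsilon$-net in the supremum norm. It exists by Proposition 2.3 and the Arzelà–Ascoli theorem.

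**Algorithm 1: Epoch-Based Residual Fitting**

1. Take $\nu$ and $\mathcal K$ from Theorem 2.4. Set $M=\lceil\epsilon^{-k-2\delta}\rceil$ and choose any $f_0\in\mathcal F_\epsilon$.
2. For epochs $e=1,\dots,\lceil\log_2(1/\epsilon)\rceil$:
   - Draw $x_1,\dots,x_M$ independently from $\nu$.
   - Play each $x_i$ for $m-1$ episodes, and then for $\lceil\epsilon^{-2}\rceil$ more. Let $Y_i$ be the average reward in the latter episodes.
   - For each $K\in\mathcal K$, compute
   $$Z_e(K)=\int Kf_{e-1}\,d\nu+\frac1M\sum_{i=1}^M K(x_i)\big(Y_i-f_{e-1}(x_i)\big).$$
   - Let $f_e\in\mathcal F_\epsilon$ minimize $\max_K|\int Kf\,d\nu-Z_e(K)|$.
3. Play a maximizer of the last fit in all remaining episodes.

### 3.1 Main Result: Upper Bound

Define
$$\epsilon_k(T,m)=\max\big\{T^{-1/(k+3)},\ (m/T)^{1/(k+1)}\big\}.$$
Up to a factor of two, $T\epsilon_k(T,m)$ is the expression in parentheses in the abstract.

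**Theorem 3.1 (Upper Bound).** Let $\mu,\delta>0$. For all $1\le m\le T$,
$$\mathcal R_\mu(T,m)\le C\,T^{1+\delta}\,\epsilon_k(T,m).$$

The proof, in Appendix D, has three steps.

*Residuals concentrate.* The error in $Z_e$ scales with $\|f_{e-1}-V\|_\infty+\epsilon$. Since $M$ is much larger than $\|K\|_\infty$, the error is at most a quarter of this quantity.

*The fit contracts.* By (4), each epoch halves the uniform error, up to an additive $C\epsilon$.

*The costs balance.* Exploration takes about $\epsilon^{-k}(m+\epsilon^{-2})$ episodes, and the final policy loses $C\epsilon$ per episode.

## 4 Lower Bound

We hide a small reward in a thin slab of policies that is tangent to a paraboloid. A penalty grows with the distance from the paraboloid. Policies with a small penalty lie in very few of the candidate slabs, so the learner has to pay for information.

### 4.1 Hard Instance Construction

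**Dynamics.** Let $H=2$, $A=\{0,\dots,k\}$, $B=\{0,1\}$ and $S=O_A=\{1,\dots,7\}$. The initial state is uniform. At both steps, $E^A(o\mid i)=\frac12\mathbf 1\{o=i\}+\frac1{14}$. The second state is $1+b_1$, and the only reward is $\mathbf 1\{o^A_2=2\}$.

Write $\bar\pi(a\mid i)=\sum_oE^A(o\mid i)\pi_1(a\mid o)$. Every $\bar\pi$ near the uniform one is attainable. Define
$$z_i=\bar\pi(1\mid i)-1/|A|,\qquad \bar z=(z_1,\dots,z_6),\qquad Q(\pi)=z_7+|\bar z|^2.$$

**Penalty.** As $\xi$ ranges over positive probability vectors, the powers $\langle\xi,z\rangle^d$ span the homogeneous polynomials of degree $d$. Indeed, a linear functional that kills them defines a homogeneous polynomial in $\xi$ that vanishes on the positive orthant, so the functional is zero. For $d=2,3,4$ these spaces have dimensions $28,84,210$. Hence
$$Q^2=\sum_{j=1}^{322}F_j(\langle\xi^j,z\rangle)$$
for fixed positive probability vectors $\xi^j$ and univariate polynomials $F_j$.

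**Hidden parameter.** Let $\omega=(v,d_2,\dots,d_k)$ be uniform on $[c_0,2c_0]^6\times[-c_0,c_0]^{k-1}$, where $c_0$ is small in terms of $|A|$. Put $\xi^\star=(2v,1)/(1+2\|v\|_1)$. Let $\pi_\omega$ be a policy with $\bar z=v$, $z_7=-|v|^2$, and $\bar\pi(a\mid i)=1/|A|+d_a$ for $a\ge2$. Then $Q(\pi_\omega)=0$.

**Adversary.** In state $i$, the adversary first observes $j\in\{1,\dots,322,\star\}$ with probability $\xi^j_i/646$, and a blank symbol otherwise. The non-blank signals are equally likely, and $p_j(\pi)=\sum_i\xi^j_i\bar\pi(\cdot\mid i)$. Define
$$\beta_\omega(\pi)=\Big(\epsilon-\max_{a\ge1}\big|p_\star(\pi)(a)-p_\star(\pi_\omega)(a)\big|\Big)_+,\qquad \beta^t_\omega=\min_{t-m<i\le t}\beta_\omega(\pi^i).$$
In episode $t$, the probability of $b_1=1$ is

- $\frac12-\lambda F_j\big(p_j(\pi^t)(1)-1/|A|\big)$ after signal $j\le322$;
- $\frac12+\lambda\beta_\omega^t$ after $\star$;
- $\frac12$ after the blank.

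For a small constant $\lambda>0$, these probabilities lie in $[\frac14,\frac34]$ and (1) holds. The adversary's second observation and action are uniform.

**Theorem 4.1 (Lower Bound).** Let $H\ge2$, $|S|,|O_A|\ge7$, $|B|\ge2$, $|O_B|\ge324$ and $L>0$. There is $\mu_0>0$, depending only on the set sizes, such that for $0\le\mu\le\mu_0$ and $1\le m\le T$,
$$\mathcal R_\mu(T,m)\ge c\,T\,\epsilon_k(T,m).$$
This remains true if the states and the adversary's actions are revealed after each episode.

For $0<\mu\le\mu_0$, Theorems 3.1 and 4.1 determine $\mathcal R_\mu(T,m)$ up to a factor $T^{o(1)}$, uniformly in $m$.

## 5 Extensions

### 5.1 Arbitrary Emissions

**Theorem 5.1 (No Condition on the World).** For every $\delta>0$ and $1\le m\le T$,
$$\mathcal R_0(T,m)\le C\,T^{1+\delta}\,\epsilon_{k+1}(T,m).$$

Thus, for fixed $m$, every finite POMG admits policy regret $T^{(|A|+2)/(|A|+3)+o(1)}$ against every posterior-Lipschitz adversary. We have not closed the gap between this bound and Theorem 4.1 at $\mu=0$.

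### 5.2 Restricted Policy Classes

Arora (2026) allows the learner's policy class to be any fixed set. In our setting the shape of that set matters.

**Theorem 5.2 (Cost of Restriction).** For every $d\ge1$ and $L>0$ there is a family of games with $|A|=H=2$, $m=1$ and emissions bounded below, together with a convex policy class, on which every learner confined to the class has worst-case expected policy regret at least $cT^{(d+2)/(d+4)}$ against that class.

On the same games, a learner that may leave the class attains $T^{3/4+o(1)}$ by Theorem 3.1.

## 6 Conclusion

With emissions bounded below, the minimax exponents against posterior-Lipschitz adversaries depend only on the number of learner actions. Our results concern these exponents. The constants are not explicit, may grow very rapidly with $H$, $1/\mu$ and $1/\delta$, and come with no computational guarantee. It remains open to replace $T^{o(1)}$ by logarithmic factors and to find the exact exponent when emissions can vanish.

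## References

- Arora, R. (2026). Minimax-optimal policy regret in partially observable Markov games. *ICML*. arXiv:2606.02363.
- Arora, R., Dekel, O., and Tewari, A. (2012). Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*.
- Bieri, R. and Strebel, R. (1980). Valuations and finitely presented metabelian groups. *Proc. London Math. Soc.*
- Dey, D., Bhore, S., and Ghosh, A. (2026a). Optimal regret for single index bandits. arXiv:2605.09454.
- Dey, D., Danait, V., Bhore, S., and Ghosh, A. (2026b). Optimal and dimension free regret for multi-index bandits. arXiv:2612.34438.
- Diaconis, P. and Shahshahani, M. (1984). On nonlinear functions of linear combinations. *SIAM J. Sci. Stat. Comput.*
- Dong, K., Yang, J., and Ma, T. (2021). Provable model-based nonlinear bandit and reinforcement learning: shelve optimism, embrace virtual curvature. *NeurIPS*.
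- Goldenshluger, A. and Lepski, O. (2009). Structural adaptation via $L_p$-norm oracle inequalities. *Probab. Theory Related Fields*.
- Hall, P. (1954). Finiteness conditions for soluble groups. *Proc. London Math. Soc.*
- Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.
- Juditsky, A., Lepski, O., and Tsybakov, A. (2009). Nonparametric estimation of composite functions. *Ann. Statist.*
- Kleinberg, R., Slivkins, A., and Upfal, E. (2008). Multi-armed bandits in metric spaces. *STOC*.
- McConnell, J. and Robson, J. (2001). *Noncommutative Noetherian Rings*. AMS.
- Nguyen-Tang, T. and Arora, R. (2024). Learning in Markov games with adaptive adversaries: policy regret, fundamental barriers, and efficient algorithms. arXiv:2411.00707.
- Nguyen-Tang, T. and Arora, R. (2025). Policy-regret minimization in Markov games with function approximation. *ICML*.
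- Rothschild, L. and Stein, E. (1976). Hypoelliptic differential operators and nilpotent groups. *Acta Math.*
- Sang et al. (2025). Manuscript on policy regret in POMGs, cited as described in Arora (2026).
- Smolyak, S. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR*.
- von Stengel, B. (1996). Efficient computation of behavior strategies. *Games Econom. Behav.*
- Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*

## A Related Work

**Policy Regret in Games.** Nguyen-Tang and Arora (2024, 2025) obtain $\sqrt T$ policy regret in fully observed Markov games under structural or Eluder-type conditions. Posterior-Lipschitz conditions are due to Sang et al. (2025) and Arora (2026). Both analyze optimistic maximum likelihood over classes of controlled complexity. We take the model from Arora (2026) and allow every Lipschitz response.

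**Index Bandits.** Dey et al. (2026a) prove a $T^{2/3}$ rate for single-index bandits with random arms and a nonvanishing mean slope. Dey et al. (2026b) prove a $T^{(r+1)/(r+2)}$ rate for monotone $r$-index bandits, given a subspace estimator. In both works the indices are linear and estimable, and not knowing them leaves the exponent unchanged. Our indices are nonlinear and need not be identifiable. Hiding a reward in a cap of a curved set is a known device (Dong et al., 2021). In Section 4 the adversary's responses create the curved set inside a polytope.

**Structured Regression.** Annihilating sums of ridge functions with commuting directional operators is classical (Diaconis and Shahshahani, 1984). The closest predecessor of Theorem 2.4 is Goldenshluger and Lepski (2009). They use commuting kernels, indexed by pairs of structures, to estimate additive multi-index functions uniformly. Their directions are linearly independent, and their observations extend beyond the target domain. Juditsky et al. (2009) study a single nonlinear composition. We need sums of products of nonlinear compositions, up to the boundary of the domain.

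**Other Tools.** Our truncation of products is the hyperbolic cross of Smolyak (1963). Approximating small flows by a nilpotent group follows Rothschild and Stein (1976). Lemma C.1 is an ascending-chain argument, in the spirit of the one-sided finiteness conditions of Bieri and Strebel (1980). Algorithm 1 combines minimum-distance fitting (Yatracos, 1985) with the recentering used in variance reduction (Johnson and Zhang, 2013).

## B Proofs of Propositions 2.2 and 2.3

*Proof of Proposition 2.2.* Fix $\eta$ at step $h$. Choose two worlds in $\Theta_\mu$ with state-independent emissions, in which a learner observation $o^*$ has different probabilities $\alpha$ and $\alpha'$ at step $h$. By (1), $g(\cdot\mid\eta,\cdot)$ is a Lipschitz function $\phi$ of the $m$ predictions in the first world. It is also a function $\phi'$ of those in the second.

Let $s$ be in the relative interior of $\Delta(A)^m$, and let $d$ be a small tangent vector. Consider the block of policies that at step $h$ plays $s+(1-\alpha')d$ after $o^*$, and $s-\alpha'd$ otherwise. Its predictions are $s+(\alpha-\alpha')d$ in the first world and $s$ in the second. Hence
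$$\phi\big(s+(\alpha-\alpha')d\big)=\phi'(s)$$
for all small $d$. So $\phi$ is locally constant on the relative interior, and by continuity it is constant. ∎

*Proof of Proposition 2.3.* By (1), the stationary probability of $b$ at $\eta$ is an $L$-Lipschitz function of $p_\eta$ on the set of attained predictions. Extend it to $\Delta(A)$ by McShane's theorem and clip it to $[0,1]$. Summing over joint trajectories gives (3). Boundedness is immediate.

For continuity, mark the perturbed quantities by primes. Each $\ell_\zeta$ and $y_{\eta,a}$ changes by at most $C\epsilon$. Also
$$0\le\ell_\zeta\le Hy_{\eta_H}\le Hy_{\eta_h},\qquad y_\eta\|p_\eta-p'_\eta\|_1\le2\sum_a|y_{\eta,a}-y'_{\eta,a}|.$$
A term of (3) therefore changes by at most
$$|\ell_\zeta-\ell'_\zeta|+L\,\ell_\zeta\sum_h\|p_{\eta_h}-p'_{\eta_h}\|_1\le C\epsilon.$$
If a denominator vanishes, then one of $\ell_\zeta,\ell_\zeta'$ is zero and the other is at most $C\epsilon$. ∎

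## C Proof of Theorem 2.4 (Diffuse Evaluation)

To see the idea, suppose that $f=\sum_jG_j$, and that $G_j$ is invariant under a random translation $\tau_j$. Then $\prod_j(1-\tau_j)$ annihilates $f$. This expresses $f(x_0)$ through values of $f$ at random points. We need a replacement for this product when the $\tau_j$ do not commute, and the random points must be diffuse and lie in $X$.

### C.1 A Noncommutative Difference Identity

Let $\Gamma$ be the free nilpotent group of class $n$ on generators $\tau_1,\dots,\tau_N$. Let $\deg:\Gamma\to\mathbb Z^N$ record the exponent sum of each generator. Write $\mathbb N=\{0,1,\dots\}$.

**Lemma C.1.** The group ring $\mathbb Z\Gamma$ contains an element
$$q=1-\sum_\gamma q_\gamma\gamma\ \in\ \bigcap_{j=1}^N(1-\tau_j)^n\,\mathbb Z\Gamma,$$
where the sum is finite and every $\gamma$ in it has $\deg\gamma\in\mathbb N^N\setminus\{0\}$.

*Proof.* We use two published facts.

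- The integral group ring of a polycyclic group is right Noetherian (Hall, 1954).
- A skew polynomial ring over a right Noetherian ring, twisted by an automorphism, is right Noetherian (McConnell and Robson, 2001, Theorem 1.2.9).

Let $R\subset\mathbb Z\Gamma$ be the subring spanned by the group elements with degree in $\mathbb N^N$. The group $\ker\deg$ is polycyclic, since it is a subgroup of a finitely generated nilpotent group. The ring $R$ is obtained from $\mathbb Z[\ker\deg]$ by adjoining $\tau_1,\dots,\tau_N$ in turn. Each step is a skew polynomial extension twisted by conjugation. Thus $R$ is right Noetherian. Conjugation preserves degree, so $R\tau_j^{\pm1}=\tau_j^{\pm1}R$.

Fix $j$, and write $\tau=\tau_j$ and $I_j=(1-\tau)^n\mathbb Z\Gamma$. We claim that for each $a\in R$ there is $b\in R\tau$ with $a(1-b)\in I_j$.

Let bars denote classes in the right module $\mathbb Z\Gamma/I_j$. Expanding $(1-\tau)^n\tau^{-1}\in I_j$ shows that $\bar1\tau^{-1}\in\bar1R$. Hence $\bar1R\tau^{-1}\subseteq\bar1R$. It follows that
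$$\bar aR\subseteq\bar aR\tau^{-1}\subseteq\bar aR\tau^{-2}\subseteq\cdots$$
is a chain of right $R$-submodules of the Noetherian module $\bar1R$. So $\bar aR\tau^{-i-1}=\bar aR\tau^{-i}$ for some $i$. Multiplying on the right by $\tau^{i+1}$ gives $\bar aR=\bar aR\tau$. Thus $\bar a=\bar ab$ for some $b\in R\tau$, which proves the claim.

Starting from $a_0=1$, use the claim to choose $a_j=a_{j-1}(1-b_j)\in I_j$ with $b_j\in R\tau_j$. Each $I_j$ is a right ideal, so $q=a_N$ lies in all of them. It has the required form. ∎

### C.2 From the Identity to a Diffuse Measure

Write $\mathbb B(r)$ for the ball of radius $r$ about $0$ in $\mathbb R^D$.

**Lemma C.2.** Let $Y\subset\mathbb R^D$ be convex with $0\in Y$, and let $n,\Lambda\ge1$. Suppose that for each $j\le N$:

- $\Xi_j:\mathbb B(1/\Lambda)\to\mathbb R^D$ is smooth, with $\Xi_j(0)=0$, $\Xi_j'(0)=I$, and derivatives of order at most $n+1$ bounded by $\Lambda$;
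- $U_j\subset\mathbb B(\Lambda)$ is a convex body with $U_j+\mathbb B(1/\Lambda)\subset Y$.

There is $C=C(D,N,n,\Lambda)$ such that for every $0<\rho\le1/C$ there is a signed measure $\kappa$ on $Y\cap\mathbb B(C\rho)$ with these properties.

1. Its total variation is at most $C$. Its Lebesgue density is at most $C\rho^{-D}/\min_j\operatorname{vol}U_j$ in absolute value.
2. Suppose $G$ is smooth on $\mathbb B(1/\Lambda)$ with $|\nabla G|\le1$, and that for some $j$ we have $|\partial_v^nG|\le1$ for all $v\in U_j$. Then
$$\Big|G(0)-\int G\circ\Xi_j\,d\kappa\Big|\le C\rho^n.$$

*Proof.* For small $t=(t_1,\dots,t_N)\in(\mathbb R^D)^N$, let the letter $\tau_j^{\pm1}$ act by
$$z\mapsto\Xi_j^{-1}\big(\Xi_j(z)\pm t_j\big).$$
A word $\gamma$ acts by composition, with its rightmost letter applied first. Call the resulting map $\gamma_t$. We will use a finite list of words that depends only on $N$ and $n$. By the inverse function theorem and the chain rule, the maps $(t,z)\mapsto\gamma_t(z)$ are defined on a ball of radius $1/C$, and their derivatives of order at most $n+1$ are bounded by $C$. At $t=0$ every letter is the identity, so
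$$\partial_{t_j}\gamma_t(0)=(\deg\gamma)_j\,I+O(|t|).\tag{5}$$

*Approximate nilpotence.* We first show that words $\gamma,\gamma'$ that are equal in $\Gamma$ satisfy
$$|\gamma_t(0)-\gamma'_t(0)|\le C|t|^{n+1}.\tag{6}$$
Let $\mathcal G_i$ be the group, under composition in $z$, of germs at $(0,0)$ of smooth families $F_t(z)=z+O(|t|^i)$. For $F=\mathrm{id}+P\in\mathcal G_i$ and $\tilde F=\mathrm{id}+\tilde P\in\mathcal G_1$,
$$F\circ\tilde F-\tilde F\circ F=(P\circ\tilde F-P)-(\tilde P\circ F-\tilde P)=O(|t|^{i+1}),$$
because $\partial_zP=O(|t|^i)$ and $\partial_z\tilde P=O(|t|)$. Hence $[\mathcal G_i,\mathcal G_1]\subseteq\mathcal G_{i+1}$. Words that are trivial in $\Gamma$ therefore act as elements of $\mathcal G_{n+1}$. So $\gamma_t(0)$ and $\gamma'_t(0)$ have the same Taylor polynomial of degree $n$ in $t$. The uniform derivative bounds now give (6).

*The measure.* Take $q$ from Lemma C.1. Fix a word for each element of $\Gamma$, using the empty word for $1$. Draw $v_j$ uniformly from $U_j$, independently, and set $t_j=\rho v_j$. Define
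$$\kappa=\sum_\gamma q_\gamma\operatorname{Law}\big(\gamma_t(0)\big).$$
Its total variation is at most $\sum|q_\gamma|\le C$.

*Support.* Fix $\gamma$ in the sum. Let $e=\deg\gamma$ and $|e|=\sum_je_j\ge1$. By (5),
$$\gamma_t(0)=\rho|e|\sum_j\frac{e_j}{|e|}\big(v_j+O(\rho)\big).$$
For small $\rho$, each $v_j+O(\rho)$ lies in $Y$ and $\rho|e|\le1$. Since all $e_j\ge0$ and $0\in Y$, convexity gives $\gamma_t(0)\in Y\cap\mathbb B(C\rho)$.

*Density.* Choose $j$ with $e_j\ge1$, and condition on the other $t_i$. On the convex set $\rho U_j$, the derivative of $t_j\mapsto\gamma_t(0)$ is within $1/2$ of $e_jI$ in operator norm. This map is therefore injective, with Jacobian determinant at least $2^{-D}$ in absolute value. So $\gamma_t(0)$ has density at most $2^D/\operatorname{vol}(\rho U_j)$.

*Evaluation.* Write $q=(1-\tau_j)^n\sum_\beta a_\beta\beta$ with $a_\beta\in\mathbb Z$. Apply to both expressions for $q$ the linear functional that sends $\gamma\in\Gamma$ to $G(\Xi_j(\gamma_t(0)))$. By (6) and $|\nabla G|\le1$,
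$$G(0)-\sum_\gamma q_\gamma G\big(\Xi_j(\gamma_t(0))\big)=\sum_\beta a_\beta\sum_{i=0}^n(-1)^i\binom ni G\big(\Xi_j(\beta_t(0))+i\rho v_j\big)+O(\rho^{n+1}).$$
Each inner sum is an $n$-th difference with step $\rho v_j$, so its absolute value is at most $\rho^n$. Taking expectations finishes the proof. ∎

### C.3 Local Geometry of the Predictions

Near the boundary of $X$, the available moves depend on how rare each action is. We choose a norm that accounts for this.

Fix $x_0\in X$ with positive entries. Let $s_h(a)$ be the least integer power of two that is at least $\max_{\sigma,o}x_0(\sigma oa)$, where $\sigma$ has length $h-1$. Put
$$w(\emptyset)=1,\qquad w(o_1,a_1,\dots,o_h,a_h)=\min_{i\le h}s_i(a_i).$$
Then $x_0\le w\le1$. Identify the direction space of $X$ with $\mathbb R^D$ using the Euclidean norm $|z|^2=\sum_\sigma z(\sigma)^2/w(\sigma)^2$. This norm does not depend on the world.

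**Lemma C.3.** Let $\mu>0$. For each $\theta\in\Theta_\mu$ and each $\zeta$, there are linear maps $J_h:\mathbb R^D\to\mathbb R^k$ of norm at most $C$, a smooth map $\Xi:\mathbb B(c)\to\mathbb R^D$, and a vector $u$ such that:

1. $\Xi(0)=0$, $\Xi'(0)=I$, and the derivatives of $\Xi$ of each fixed order are bounded by a constant.
2. For $z\in\mathbb B(c)$, $p_{\eta_h}(x_0+z)$ is a $C$-Lipschitz function of $J_h\Xi(z)$.
3. $|u|\le C$, $J_hu=0$ for all $h$, and $x_0+u+\mathbb B(c)\subset X$.

The constants do not depend on $x_0$.

*Proof.* Write $p_h^0=p_{\eta_h}(x_0)$. By (2) and $\mu>0$,
$$c\,s_h(a)\le p^0_h(a)\le C\,s_h(a).$$
Let $a_h^*$ maximize $p_h^0$, and define
$$\Psi_h(z)=\left(\frac{p_{\eta_h}(x_0+z)(a)-p_h^0(a)}{s_h(a)}\right)_{a\ne a_h^*}\in\mathbb R^k.$$
We have $|y_{\eta_h,a}(z)|\le Cs_h(a)|z|$ and $y_{\eta_h}(x_0)\ge\mu^H$. So $\Psi_h$ has bounded derivatives of each fixed order on a ball $\mathbb B(c)$. The prediction is a $C$-Lipschitz affine function of $\Psi_h$.

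Let $\Psi=(\Psi_h)_h$ and $J=(J_h)_h=\Psi'(0)$. Differentiating the ratio in (2) gives, for every $x\in X$,
$$J_h(x-x_0)=\frac{y_{\eta_h}(x)}{y_{\eta_h}(x_0)}\,\Psi_h(x-x_0).\tag{7}$$

*Claim.* Given distributions $p_h$ with $p_h^0/2\le p_h\le2p_h^0$, there is $x\in X$ with $cw\le x\le Cw$ and $p_{\eta_h}(x)=p_h$ for all $h$.

We construct $x$ one step at a time. Suppose it has been defined, with these bounds, on sequences shorter than $h$. Write $\eta=\eta_h$ and put
$$y=\sum_{\sigma,o}\alpha_\eta(\sigma o)x(\sigma),\qquad W_a=\sum_{\sigma,o}\alpha_\eta(\sigma o)w(\sigma oa).$$
Then $y\ge\mu^H$, $W_a\le Cs_h(a)$, and $w(\sigma oa)\le w(\sigma)\le Cx(\sigma)$. So a small constant $\lambda>0$ satisfies
$$\lambda W_a\le y\,p_h(a)/2,\qquad \lambda\sum_aw(\sigma oa)\le x(\sigma).$$
Define
$$\chi(a)=\frac{y\,p_h(a)-\lambda W_a}{y-\lambda\sum_{a'}W_{a'}},\qquad x(\sigma oa)=\lambda w(\sigma oa)+\Big(x(\sigma)-\lambda\sum_{a'}w(\sigma oa')\Big)\chi(a).$$
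The vector $\chi$ is a distribution with $\chi\le2p_h$. Summation gives $\sum_ax(\sigma oa)=x(\sigma)$ and $y_{\eta,a}(x)=y\,p_h(a)$. Finally,
$$\lambda w(\sigma oa)\le x(\sigma oa)\le\lambda w(\sigma oa)+Cw(\sigma)s_h(a)\le Cw(\sigma oa),$$
because a product of two numbers in $[0,1]$ is at most their minimum. This proves the claim.

Apply the claim with $p_h=p_h^0$ for all $h$, and set $u=x-x_0$. Equation (7) and $cw\le x\le Cw$ give part 3.

Next apply the claim after moving mass $c\,s_h(a)$ from $a_h^*$ to $a$ at a single step $h$. By (7), $J$ sends a vector of norm at most $C$ to a multiple, at least $c$, of the coordinate vector $(h,a)$. Thus $J$ has a right inverse $J^+$ of norm at most $C$. Set
$$\Xi(z)=z+J^+\big(\Psi(z)-Jz\big).$$
Then $J\Xi=\Psi$, and parts 1 and 2 follow. ∎

### C.4 Assembling the Kernels

**Nets and design.** Choose a set $\Theta'\subset\Theta_\mu$ that is an $\epsilon$-net in the coefficients $\alpha$ and $r$. Choose an $\epsilon$-net of $X$ in the coordinatewise maximum norm, and mix each of its points with weight $\epsilon$ on the plan of the uniform policy. Call the result $X'$. Both $\Theta'$ and $X'$ can be taken to have at most $\epsilon^{-C}$ elements.

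For $x_0\in X'$, each $w(\sigma)$ is a power of two in $[c\epsilon,1]$. So at most $\log^C(1/\epsilon)$ weights $w$ occur. Let $\nu$ be the average, over these weights, of the uniform distributions on
$$X_w=\{x\in X:x\le2w\}.$$
In the norm associated with $w$, the set $X_w$ has positive volume, and this volume is at most $C$.

Fix $x_0\in X'$ and $\theta,\theta'\in\Theta'$. We construct a function $K$ with the stated norm bounds such that
$$\Big|f(x_0)-\int Kf\,d\nu\Big|\le C\epsilon\qquad\text{for all }f\in\mathcal F_\theta\cup\mathcal F_{\theta'}.\tag{8}$$
Fix an integer $n\ge(D+kH+1)/\delta$, and put $\rho=\epsilon^{1/n}$.

**Splitting into scales.** By Lemma C.3 and Lipschitz extension, a term of (3) has the form
$$\ell_\zeta(x_0+z)\prod_h\varphi_h\big(J_h\Xi(z)\big)\qquad(z\in\mathbb B(c),\ x_0+z\in X),$$
where each $\varphi_h:\mathbb R^k\to[0,1]$ is $C$-Lipschitz.

For $l\ge0$, let $\varphi_h^{(l)}$ be the convolution of $\varphi_h$ with a standard smooth mollifier of radius $\rho^l$. Put $\varphi_h^{(-1)}=0$ and $\psi_{h,l}=\varphi_h^{(l)}-\varphi_h^{(l-1)}$. Then $\varphi_h=\sum_l\psi_{h,l}$, and
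$$|\psi_{h,l}|\le C\min(1,\rho^{l-1}),\qquad|\nabla\psi_{h,l}|\le C,\qquad|\nabla^i\psi_{h,l}|\le C\rho^{-il}\quad(i\le n).\tag{9}$$
Expand the product over $\mathbf l=(l_1,\dots,l_H)\in\mathbb N^H$, and write $|\mathbf l|=\sum_hl_h$. The piece indexed by $\mathbf l$ is at most $C\rho^{|\mathbf l|-H}$ in absolute value. For $\rho\le1/2$, the pieces with $|\mathbf l|\ge n+H$ therefore total at most $C\rho^n=C\epsilon$.

**One generator per piece.** Index the remaining pieces by $j=(\vartheta,\zeta,\mathbf l)$, where $\vartheta\in\{\theta,\theta'\}$ and $|\mathbf l|<n+H$. Their number $N$ is bounded independently of $\epsilon$. Take $\Xi_j$, $J_h$ and $u$ from Lemma C.3 for $(\vartheta,\zeta)$, and set
$$U_j=u+\big\{v\in\mathbb B(c/2):\ |J_hv|\le\rho^{l_h}\text{ for all }h\big\}.$$

We have $\operatorname{vol}U_j\ge c'\rho^{k|\mathbf l|}$ for a constant $c'>0$. To see this, cover the image of $\mathbb B(c/4)$ under $(J_h)_h$ by $C\rho^{-k|\mathbf l|}$ products of sets with diameters at most $\rho^{l_h}$. One of these has a preimage in $\mathbb B(c/4)$ of volume at least $c'\rho^{k|\mathbf l|}$. Subtracting any one of its points moves that preimage into $U_j-u$.

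Piece $j$ equals $G_j\circ\Xi_j$, where
$$G_j(z)=\ell_\zeta\big(x_0+\Xi_j^{-1}(z)\big)\prod_h\psi_{h,l_h}(J_hz).$$
The first factor has bounded derivatives up to order $n$ on a ball of constant radius. For $v\in U_j$ we have $|v|\le C$ and $|J_hv|\le\rho^{l_h}$. So (9) gives $|\nabla G_j|\le C$ and $|\partial_v^nG_j|\le C$.

**The kernel.** Apply Lemma C.2 with $Y=X-x_0$ and a large constant $\Lambda$. The measure $\kappa$ depends on $x_0,\theta,\theta'$, but not on the response functions. It evaluates each retained piece at $0$ with error at most $C\epsilon$. Since its total variation is at most $C$, the discarded pieces also contribute at most $C\epsilon$.

For small $\epsilon$, the translate of $\kappa$ by $x_0$ is supported on $X_w$. Let $K$ be its density with respect to $\nu$. Then (8) holds, $\int|K|\,d\nu\le C$, and
$$\|K\|_\infty\le C\log^C(1/\epsilon)\,\rho^{-D-k(n+H)}\le C\epsilon^{-k-\delta}.$$

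Let $\mathcal K$ contain one such kernel for each triple $(x_0,\theta,\theta')$. Given $f,f'\in\mathcal F$ and $x\in X$, replace the two worlds and $x$ by nearby points of $\Theta'$ and $X'$. By Proposition 2.3 and $\int|K|\,d\nu\le C$, this changes the values and the integrals by at most $C\epsilon$. Applying (8) to both functions gives (4). ∎

## D Proof of Theorem 3.1 (Upper Bound)

Put $\epsilon=\epsilon_k(T,m)$. If $\epsilon$ exceeds a small constant, the bound follows from $PR(T)\le HT$. Otherwise run Algorithm 1, stopping after episode $T$.

Write $\Delta_e=\|f_e-V\|_\infty$. Condition on the epochs before $e$, and let $s=\Delta_{e-1}+\epsilon$. The warm-up clears the adversary's memory, so the pairs $(x_i,Y_i)$ are i.i.d. with $\mathbb E[Y_i\mid x_i]=V(x_i)$. Hence $Z_e(K)$ is unbiased for $\int KV\,d\nu$.

Let $W_i=Y_i-f_{e-1}(x_i)$. By Hoeffding's lemma, $Y_i-V(x_i)$ is conditionally sub-Gaussian with parameter $H\epsilon$. So $\mathbb E[|W_i|^p\mid x_i]\le p!\,(Cs)^p$ for integers $p\ge2$. The two norm bounds on $K$ give
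$$\mathbb E|K(x_i)W_i|^p\le p!\,(Cs)^p\,(\epsilon^{-k-\delta})^{p-1}.$$
Bernstein's inequality in its moment form yields
$$\mathbb P\Big(\Big|Z_e(K)-\int KV\,d\nu\Big|>\frac s4\Big)\le2\exp(-cM\epsilon^{k+\delta})\le2\exp(-c\epsilon^{-\delta}).$$
For small $\epsilon$, a union bound excludes these events for all $e$ and $K$, with probability at least $1-\epsilon$.

Work on this event, and compare $f_e$ with a member of $\mathcal F_\epsilon$ within $\epsilon$ of $V$. The minimizing property of $f_e$ gives
$$\max_K\Big|\int K(f_e-V)\,d\nu\Big|\le\frac s2+C\epsilon.$$
By (4), $\Delta_e\le\Delta_{e-1}/2+C\epsilon$. Since $\Delta_0\le C$, the last fit has uniform error at most $C\epsilon$. Its maximizer is therefore $C\epsilon$-optimal.

Each exploration or warm-up episode costs at most $H$, and the failure event contributes at most $\epsilon HT$. Thus
$$\mathbb E[PR(T)]\le C\log(1/\epsilon)\,\epsilon^{-k-2\delta}(m+\epsilon^{-2})+C\epsilon T.$$
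Our choice of $\epsilon$ gives $m\epsilon^{-k}\le\epsilon T$, $\epsilon^{-k-2}\le\epsilon T$ and $\epsilon\ge T^{-1/4}$. The right side is therefore at most $C\epsilon^{1-3\delta}T\le C\epsilon T^{1+\delta}$. ∎

## E Proof of Theorem 4.1 (Lower Bound)

It suffices to treat the construction in Section 4.1. Extra states and adversary actions can be left unused. Extra observations arise by splitting a symbol uniformly, and extra steps can be made uninformative and rewardless. All emission probabilities are bounded below in terms of the set sizes. Let $\epsilon\le c$.

**Regret formula.** Write $Q_t=Q(\pi^t)$. The expected reward in episode $t$ is a constant plus $c_1(\beta^t_\omega-Q_t^2)$, where $c_1>0$ is a constant. The policy $\pi_\omega$ is optimal, so
$$PR(T)=c_1\sum_{t\le T}\big(\epsilon-\beta_\omega^t+Q_t^2\big),\qquad0\le\beta^t_\omega\le\epsilon.\tag{10}$$

We may assume that $\sum_tQ_t^2\le\epsilon T$ always. Indeed, modify the learner so that it switches permanently to the uniform policy, which has $Q=0$, just before it would exceed this budget. If a switch occurs, the original regret is at least $c_1\epsilon T$ and the modified regret is at most $2c_1\epsilon T$. So the modification at most doubles the regret.

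**A policy meets few slabs.** For a fixed $\pi$,
$$p_\star(\pi)(1)-p_\star(\pi_\omega)(1)=\frac{2\langle v,\bar z\rangle+z_7-|v|^2}{1+2\|v\|_1}=\frac{Q-|\bar z-v|^2}{1+2\|v\|_1}.\tag{11}$$
So $\beta_\omega(\pi)>0$ forces $v$ into a spherical shell in $\mathbb R^6$ of volume at most
$$C\big[(Q+C\epsilon)_+^3-(Q-C\epsilon)_+^3\big]\le C\epsilon(Q^2+\epsilon^2).$$
Given $v$, it also forces each $d_a$ into an interval of length $2\epsilon$. Hence, over the random choice of $\omega$,
$$\mathbb P\big(\beta_\omega(\pi)>0\big)\le C\epsilon^k\big(Q(\pi)^2+\epsilon^2\big).\tag{12}$$

**The null model.** Let $\mathbb P_\omega$ be the law of the learner's transcript, including the states and the adversary's actions. Let $\mathbb P_0$ be this law when $\beta_\omega$ is replaced by zero. The signals $\star$ and blank then produce the same response, so $\mathbb P_0$ does not depend on $\omega$. Put
$$N_\omega=\#\{1\le t\le T:\beta^t_\omega>0\},\qquad M_\omega=\#\{1\le t\le T:\beta_\omega(\pi^t)>0\}\ge N_\omega.$$
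By (10), $PR(T)\ge c_1\epsilon(T-N_\omega)$. By (12) and the budget,
$$\operatorname{avg}_\omega\mathbb E_0M_\omega\le C\epsilon^{k+1}T.\tag{13}$$

**The statistical term.** Given the past, the current policy and the initial state, the law of $b_1$ under either model is Bernoulli with mean in $[\frac14,\frac34]$. The two means differ by at most $C\epsilon\mathbf 1\{\beta_\omega^t>0\}$. All other conditional laws in the transcript agree. The chain rule and (13) give
$$\operatorname{avg}_\omega\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)\le C\epsilon^{k+3}T.$$
Take $\epsilon=cT^{-1/(k+3)}$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Thus
$$\operatorname{avg}_\omega\mathbb E_\omega N_\omega\le C\epsilon^{k+1}T+T/4\le T/2,$$
and the average regret is at least $c_1\epsilon T/2$.

**The memory term.** The policy used for $t\le0$ has $p_\star(1)=0$, whereas $p_\star(\pi_\omega)(1)\ge1/|A|$. So $\beta_\omega$ vanishes on that policy, and $N_\omega>0$ implies $M_\omega\ge m$. The two models can be coupled to agree until a policy is chosen that makes $\beta^t_\omega>0$. By Markov's inequality and (13),
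$$\operatorname{avg}_\omega\mathbb P_\omega(N_\omega>0)=\operatorname{avg}_\omega\mathbb P_0(N_\omega>0)\le C\epsilon^{k+1}T/m.$$
For $\epsilon=c(m/T)^{1/(k+1)}$ this is at most $1/2$. The average regret is again at least $c_1\epsilon T/2$. The larger of the two choices of $\epsilon$ proves the theorem. ∎

## F Proofs of the Extensions

*Proof of Theorem 5.1.* The proofs in Appendices C and D use $\mu>0$ only in Lemma C.3. We prove that lemma for $\mu=0$, with a different weight and with $k+1$ in place of $k$.

Let $w(\sigma)$ be the least power of two that is at least $x_0(\sigma)$. As before, $x_0\le w\le1$, and $X'$ produces at most $\log^C(1/\epsilon)$ weights. If $|z|\le1/4$, then $|z(\sigma)|\le x_0(\sigma)/2$ for every $\sigma$, so $x_0+z\in X$.

Since $x_0$ has positive entries, $y_{\eta_h}(x_0)=0$ implies that $y_{\eta_h}$ vanishes identically. The corresponding terms of (3) are zero, and we discard them. For the other terms, take $\Xi=\mathrm{id}$, $u=0$ and
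$$J_hz=\big(y_{\eta_h,a}(z)/y_{\eta_h}(x_0)\big)_{a\in A}\in\mathbb R^{k+1}.$$
Then $\|J_hz\|_1\le2|z|$. For $|z|\le1/4$, the vector $p_{\eta_h}(x_0)+J_hz$ is nonnegative and has sum at least $1/2$. Its normalization is $p_{\eta_h}(x_0+z)$, which is therefore a $C$-Lipschitz function of $J_hz$.

All three conclusions of Lemma C.3 hold. Appendices C.4 and D now apply with $k+1$ in place of $k$. ∎

*Proof of Theorem 5.2.* Use the construction of Section 4.1 with $k=m=1$ and $d+1$ states. Thus $\bar z,v\in\mathbb R^d$ and $Q=z_{d+1}+|\bar z|^2$. Take $E^A(o\mid i)=\frac12\mathbf 1\{o=i\}+\frac1{2(d+1)}$, and omit the penalty signals.

The class $\{\pi:Q(\pi)\le0\}$ is convex and contains every $\pi_\omega$. For $\pi$ in this class, (11) shows that $\beta_\omega(\pi)>0$ requires $|\bar z-v|^2\le C\epsilon$. This event has probability at most $C\epsilon^{d/2}$. Hence
$$\operatorname{avg}_\omega\mathbb E_0N_\omega\le C\epsilon^{d/2}T,\qquad\operatorname{avg}_\omega\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)\le C\epsilon^{2+d/2}T.$$
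With $\epsilon=cT^{-2/(d+4)}$, the Pinsker argument of Appendix E gives average regret at least $c\epsilon T$. ∎
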